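# Pruning versus Merging Experts: A Sharp Threshold for Matching PCA in Output Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts layer can be reduced to $k$ blocks by keeping $k$ experts or by merging $k$ disjoint groups of experts. We compare these operations in output space, in the worst case over expert pools of any size. The loss is the importance-weighted squared distance of all experts from the span of the blocks, and the benchmark is the loss of the top $m$ principal components. No number of retained experts guarantees this benchmark. We prove that merging with freely chosen weights does, and that the number of groups required is $(1+o(1))\,m^2/(4\ln m)$ as $m\to\infty$. Convex averages attain the bound, and signed weights cannot improve it. When $m\ll k\ll m^2/\ln m$, the best merge has the same worst-case excess loss as the best pruning, including the leading constant. The construction keeps a D-optimal set of experts and forms only $o(k)$ merged groups.

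## 1 Introduction

Kim et al. (2026) convert a Mixture-of-Experts (MoE) layer into a dense layer by concatenating $k$ blocks. Each block is either one expert or a score-weighted average of a group. Their best configuration selects experts by a log-determinant criterion and merges nothing. They also suggest that merging might improve if its weights were no longer tied to the scores.

We ask how much any choice of groups and weights can gain. We work with their importance-weighted kernel and their function-space model of merging, in which expert outputs are averaged.

For pruning, the answer is known from column subset selection. The best $k$ experts can have a loss that exceeds that of $m$ principal components by a fraction of about $m/k$, so the excess never vanishes (Guruswami and Sinop, 2012). Merging instead has a threshold, located at
$$k^\star=k^\star(m):=\frac{m^2}{4\ln m}.$$

**Table 1:** Worst-case relative excess loss over rank-$m$ principal component analysis (PCA), as $m\to\infty$ and $k/m\to\infty$. Factors $1+o(1)$ are omitted.

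| Operation | Blocks | Excess loss | Source |
|---|---|---|---|
| Pruning | $k$ | $m/k$ | Guruswami and Sinop (2012) |
| Merging | $k=o(k^\star)$ | $m/k$ | Theorem 3.2 |
| Merging | $k=\theta k^\star$, $0<\theta<1$ | between $(1-\theta^{1/3})^3\,m/k$ and $(1-\theta^{1/2})^2\,m/k$ | Theorem 3.2 |
| Merging | $k=\theta k^\star$, $\theta>1$ | exactly $0$ | Theorem 3.1 |

We establish three results in this model.

1. **Merging matches PCA at a sharp threshold.** In the worst case, $k$ groups are worth $(1+o(1))\sqrt{2k\ln k}$ principal components.
2. **Far below the threshold, merging gains nothing to first order.** The lower bound covers every scoring rule, grouping rule and choice of weights.
3. **Reusing experts divides the threshold.** If each expert may enter a fixed number $q$ of groups, the threshold is $(1+o(1))k^\star/q$.

## 2 Related work

**MoE expert pruning and merging.** Lasby et al. (2025) argue that merging incurs an irreducible error because the router loses separate control of the merged experts. Jha et al. (2026) report settings in which merging helps. Cao et al. (2026) analyze both operations on a pair of experts. Kim et al. (2026) identify the best representative of a fixed group and give an example in which log-determinant selection beats independent ranking. We optimize over all groupings and weights, and we allow any linear recombination of the blocks.

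**Column subset selection.** Pruning under our loss is column subset selection (Deshpande et al., 2006). The closest earlier result is that of Guruswami and Sinop (2012), stated in Eq. (2). Their lower bound uses a construction of Deshpande and Vempala (2006). Our hard instance has the same two-level spectrum, but its leading eigenspace is random, which makes it hard for merging too.

**Sparse sketches.** A merge is a CountSketch matrix whose pattern and values depend on the data. Random CountSketch gives $(1+\varepsilon)$-approximations with a size that grows as $\varepsilon\to0$ (Clarkson and Woodruff, 2013). Indyk et al. (2019) and Li et al. (2023) learn its values and pattern. The quadratic lower bound of Nelson and Nguyen (2013) concerns oblivious subspace embeddings and rests on hash collisions, which a data-dependent sketch can avoid. To our knowledge, a zero-excess threshold for data-dependent sketches has not been identified before.

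**Tools.** The exchange inequality in Lemma B.1 is standard for maximum-volume subsets (Gu and Eisenstat, 1996). Lemma B.2 uses Maurey's sampling argument (Pisier, 1981), and Lemma B.3 uses random spherical codes (Wyner, 1967). We track residual kernels under random rank-one updates, as in the analysis of randomly pivoted Cholesky (Chen et al., 2025).

## 3 Method

### 3.1 Merges and reconstruction loss

Let $f_1,\dots,f_E\in L^2(\mathcal D;\mathbb R^d)$ be the expert outputs, with importances $I_e>0$. We call this a *pool*. Its kernel is $\mathcal K_{ij}=\sqrt{I_iI_j}\,\langle f_i,f_j\rangle$.

A *merge with $k$ groups* consists of at most $k$ disjoint sets $\mathcal G_g\subseteq[E]$ and representatives $\mu_g=\sum_{e\in\mathcal G_g}w_ef_e$. We distinguish three kinds.

- A **signed** merge allows arbitrary real weights.
- A **convex** merge has nonnegative weights that sum to one in each group.
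- A **pruning** has only singleton groups.

The loss is
$$\mathcal L=\sum_{e=1}^E I_e\,\operatorname{dist}^2\big(f_e,\operatorname{span}\{\mu_g\}\big).\tag{1}$$
This is the linear reconstruction error of Kim et al., with each expert taken in turn as the target.

The smallest loss attainable by $m$ unrestricted functions is the PCA error $\tau_m=\sum_{i>m}\lambda_i(\mathcal K)$, with eigenvalues in decreasing order. For each kind of merge, define
$$\varepsilon(m,k)=\sup_{\text{pools with }\tau_m>0}\ \inf_{\text{merges with $k$ groups}}\ \frac{\mathcal L}{\tau_m}-1 .$$
Then $0\le\varepsilon_{\rm signed}\le\varepsilon_{\rm convex}\le\varepsilon_{\rm prune}$. The first inequality follows by taking $\mathcal K=\mathbf I$ and $E\to\infty$. Guruswami and Sinop (2012, Theorem 1.1 and Lemma 6.2) prove that for all $k\ge m$,
$$\frac mk\le\varepsilon_{\rm prune}(m,k)\le\frac m{k-m+1}.\tag{2}$$

Every positive semidefinite kernel arises from SwiGLU experts when $d\ge E$: give the experts one common hidden neuron and different down-projections. For such experts, averaging parameters is the same as averaging outputs. Our lower bounds therefore apply to parameter averaging as well.

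### 3.2 The threshold

**Theorem 3.1 (Sharp threshold for matching PCA).**

(a) *There is a sequence $\eta_m\to0$ such that every pool has a convex merge with at most $(1+\eta_m)k^\star$ groups and $\mathcal L\le\tau_m$. Only $O(m^2/\ln^2m)$ of its groups contain more than one expert.*

(b) *For every fixed $\theta\in(0,1)$ and all large $m$, there is a pool on which every signed merge with at most $\theta k^\star$ groups has $\mathcal L>\tau_m$.*

Solving $k=k^\star(m)$ for $m$ gives $m=(1+o(1))\sqrt{2k\ln k}$. This is the largest rank that $k$ groups match on every pool. By Eq. (2), pruning does not match even rank one on every pool. Part (a) is proved in Appendix B and part (b) in Appendix C.1.

**Theorem 3.2 (How much does merging help below the threshold?).** *Let $m\to\infty$, $k/m\to\infty$ and $k/k^\star\to\theta\in[0,1)$. Then*
$$\big((1-\theta^{1/3})^3-o(1)\big)\frac mk\ \le\ \varepsilon_{\rm signed}(m,k)\ \le\ \varepsilon_{\rm convex}(m,k)\ \le\ \big((1-\theta^{1/2})^2+o(1)\big)\frac mk .$$

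At $\theta=0$, both sides agree with the pruning rate in Eq. (2). For every $\theta>0$, merging has a strictly smaller leading constant. The proof is in Appendix C.

**Proposition 3.3 (A bound for every rank).** *For every $m\ge1$, every pool has a convex merge with at most $m^2+4m$ groups and $\mathcal L\le\tau_m$.*

This bound has no asymptotic terms, and its short proof (Appendix B.3) shows the mechanism behind Theorem 3.1(a).

**Theorem 3.4 (Overlapping groups).** *Fix an integer $q\ge1$ and allow each expert to belong to at most $q$ groups, with a separate weight in each. Both parts of Theorem 3.1 hold with $k^\star/q$ in place of $k^\star$.*

The proof is in Appendix D.

### 3.3 Construction

Keep $n$ experts whose Gram determinant is maximal, and let $t$ be the largest remaining error of a single expert. These experts may represent the top $m$ principal components poorly. However, they remove at least $(n-2m)t$ of the error *outside* those components.

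We then use a small number of merged groups to repair the top $m$ components. The repair is imperfect because an expert can serve only one group. We show that it leaves an error of at most $(1+o(1))k^\star t$, whatever the number of experts. Once $n$ slightly exceeds $k^\star$, the first gain pays for this error.

## 4 Conclusion

For reconstruction in output space, the worst-case benefit of merging is governed by the scale $m^2/(4\ln m)$. With $m\ll k\ll k^\star$, no grouping or weighting improves the leading term of the pruning guarantee. Just above $k^\star$, convex merging removes the whole excess over PCA, which pruning cannot guarantee. An asymptotically optimal scheme still spends almost all its blocks on individual experts chosen by the D-optimal criterion.

## 5 Limitations

The upper bounds concern averages of outputs. They transfer to parameter averaging when experts are linear in the averaged parameters, but not to general SwiGLU experts. The loss uses the full span of the blocks, with no truncation to rank $m$, and it does not model distillation. The sharp constants are asymptotic and worst-case, so they do not predict behavior at $k=8$. We use the unregularized determinant and claim no running time for the construction. The exact curve between the two bounds of Theorem 3.2 remains open.

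## Appendix A. Residual kernels

Write $1_e$ for the $e$-th coordinate vector of $\mathbb R^E$, and $\mathbb R^S$ for the span of $\{1_e:e\in S\}$. For $Q\succeq0$ and a subspace $U\subseteq\mathbb R^E$, define the residual kernel $Q/U$ by
$$w^\top(Q/U)w=\min_{u\in U}\,(w-u)^\top Q(w-u).$$
Then $0\preceq Q/U\preceq Q$ and $(Q/U)/U'=Q/(U+U')$. For every $E\times E$ matrix $W$ with columns in $U$,
$$\operatorname{tr}(Q/U)\le\operatorname{tr}\big((\mathbf I-W)^\top Q(\mathbf I-W)\big).\tag{3}$$

Expand each representative in the vectors $\sqrt{I_e}f_e$. A merge then corresponds to a subspace $U$ spanned by vectors with disjoint supports, and $\mathcal L=\operatorname{tr}(\mathcal K/U)$. Nonnegative spanning vectors give a convex merge after rescaling.

If $U$ is a convex merge with $k$ groups, then $U+\mathbb R^S$ is a convex merge with $k+|S|$ groups. To see this, delete the experts in $S$ from the old groups and add them as singletons.

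Let the orthonormal columns of $V\in\mathbb R^{E\times m}$ be top $m$ eigenvectors of $\mathcal K$. Write $v_e\in\mathbb R^m$ for the rows of $V$, so that $\sum_e|v_e|^2=m$. Put $P=\mathbf I-VV^\top$. For $R\succeq0$, define
$$x(R)=\operatorname{tr}(V^\top RV),\qquad y(R)=\operatorname{tr}(PR),\qquad t(R)=\frac1m\sum_e|v_e|^2R_{ee}.$$
All three are monotone in $R$. Also $\operatorname{tr}R=x(R)+y(R)$ and $y(\mathcal K)=\tau_m$.

## Appendix B. Proofs for the construction

### B.1 D-optimal selection

**Lemma B.1 (Gain outside the principal components).** *Let $m<n\le\operatorname{rank}\mathcal K$, let $S$ maximize $\det\mathcal K_S$ over $|S|=n$, and put $R=\mathcal K/\mathbb R^S$. Then*
$$y(R)\le\tau_m-(n-2m)\max_eR_{ee}.$$

*Proof.* Let $t=\max_eR_{ee}$. The rows of $R$ indexed by $S$ vanish. For $j\in S$ and $e\notin S$,
$$\det\mathcal K_S\ \ge\ \det\mathcal K_{S-j+e}\ \ge\ R_{ee}\det\mathcal K_{S-j}\ =\ R_{ee}\,(\mathcal K_S^{-1})_{jj}\det\mathcal K_S .$$
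The second inequality holds because the distance to the span of $S-j$ is at least the distance to the span of $S$. Summing over $j$ gives $t\operatorname{tr}\mathcal K_S^{-1}\le n$.

The matrix $D=\mathcal K-R\succeq0$ has $\mathcal K_S$ as a principal submatrix. Ky Fan's inequality, eigenvalue interlacing and Cauchy–Schwarz give, in that order,
$$\operatorname{tr}(PD)\ge\sum_{i>m}\lambda_i(D)\ge\sum_{i=m+1}^n\lambda_i(\mathcal K_S)\ge\frac{(n-m)^2}{\operatorname{tr}\mathcal K_S^{-1}}\ge\frac{(n-m)^2}{n}\,t\ge(n-2m)t .$$
Finally, $y(R)=\tau_m-\operatorname{tr}(PD)$. ∎

### B.2 Making groups disjoint

Fix $R\succeq0$ and vectors $\sigma_1,\dots,\sigma_J\in\mathbb R^E$, whose supports may overlap. For each $e$ with $\sigma_j(e)\ne0$, choose a *share* $\omega_{ej}>0$, so that the shares of each expert sum to at most one. Define
$$\nu_j=\sum_{e:\,\sigma_j(e)\neq0}\frac{R_{ee}\,\sigma_j(e)^2}{\omega_{ej}}.$$
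Starting from $Q=R$, *processing* $\sigma_j$ means the update
$$Q\leftarrow Q-\frac{Q\sigma_j\sigma_j^\top Q}{\sigma_j^\top Q\sigma_j+\nu_j},\tag{4}$$
with $0/0=0$. Each update keeps $Q$ positive semidefinite and can only decrease it.

**Lemma B.2 (Rounding).** *After all the vectors are processed,*
$$\operatorname{tr}Q=\min_{h_1,\dots,h_J\in\mathbb R^E}\Big\{\operatorname{tr}\big((\mathbf I-W)^\top R(\mathbf I-W)\big)+\sum_j\nu_j|h_j|^2\Big\},\qquad W=\sum_j\sigma_jh_j^\top.\tag{5}$$
*Moreover, there are disjointly supported vectors $\hat\sigma_j$ whose span $U$ satisfies $\operatorname{tr}(R/U)\le\operatorname{tr}Q$. Each entry $\hat\sigma_j(e)$ is a nonnegative multiple of $\sigma_j(e)$.*

*Proof.* Update (4) replaces the quadratic form $w^\top Qw$ by
$$\min_{h\in\mathbb R}\big\{(w-h\sigma_j)^\top Q(w-h\sigma_j)+\nu_jh^2\big\}.$$
Iterating and summing over the coordinate vectors $w$ gives Eq. (5).

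Fix minimizers $h_j$. Independently for each expert $e$, assign it to at most one index, choosing $j$ with probability $\omega_{ej}$. Set $\hat\sigma_j(e)=\sigma_j(e)/\omega_{ej}$ if $e$ is assigned to $j$, and zero otherwise.

The matrix $\hat W=\sum_j\hat\sigma_jh_j^\top$ has independent rows and mean $W$. Its row $e$ has second moment $\sum_j\sigma_j(e)^2|h_j|^2/\omega_{ej}$. Therefore
$$\mathbb E\operatorname{tr}\big((\mathbf I-\hat W)^\top R(\mathbf I-\hat W)\big)=\operatorname{tr}\big((\mathbf I-W)^\top R(\mathbf I-W)\big)+\sum_eR_{ee}\,\mathbb E|\hat W_e-W_e|^2\le\operatorname{tr}Q.$$
Apply Eq. (3) to an outcome that is no larger than the mean. ∎

### B.3 A bound for every rank (Proof of Proposition 3.3)

Let $n=m^2+2m$. If $\operatorname{rank}\mathcal K\le n$, keep a spanning set of experts. Otherwise, take $S$ and $R$ from Lemma B.1.

Process the $m$ columns of $V$ with all shares equal to $1/m$. Choosing $h_j=\sigma_j$ in Eq. (5) gives $W=VV^\top$, and hence
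$$\operatorname{tr}Q\le y(R)+m^2t(R)\le y(R)+(n-2m)\max_eR_{ee}\le\tau_m .$$
Split each vector from Lemma B.2 into its positive and negative parts, and add the singletons in $S$. This gives a convex merge with $n+2m$ groups and loss at most $\tau_m$. ∎

### B.4 A random group of bounded mass

To reach $k^\star$, we want a random group that is aligned with a random direction. Taking all rows in a random spherical cap does not suffice, because clustered rows can make the group too heavy. A separation argument avoids this problem.

For independent uniform unit vectors $c_1,\dots,c_N\in\mathbb R^m$ and a fixed unit vector $z$, put
$$\gamma=\mathbb E\max_{i\le N}\langle c_i,z\rangle\ \ge 0.$$

**Lemma B.3 (Unbiased groups).** *Let $0<\delta<1$ and $b>0$. Suppose that $u_1,\dots,u_E\in\mathbb R^m$ satisfy $\sum_e|u_e|^2\le m$ and $|u_e|^2\le\delta b$ for all $e$. Put*
$$p=\Big(\frac m{(1-\delta)b}+N\Big)^{-1}.$$
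*There is a finitely supported random pair $(G,c)$, with $G\subseteq[E]$ and $|c|=1$, such that $\sum_{e\in G}|u_e|^2\le b$ always and, for every $e$,*
$$\Pr(e\in G)=p,\qquad\mathbb E\big[\mathbf 1\{e\in G\}\,|u_e|\,c\big]=p\gamma\,u_e .$$

*Proof.* Call $(G,c)$ admissible if $|c|=1$ and the mass $\sum_{e\in G}|u_e|^2$ is at most $b$. The empty set is allowed. Let $\hat u_e=u_e/|u_e|$, with $\hat u_e=0$ if $u_e=0$.

The points $\big(\mathbf 1\{e\in G\}c,\ \mathbf 1\{e\in G\}\big)_{e\in[E]}$ of admissible pairs form a compact set. It suffices to show that its convex hull contains $(p\gamma\hat u_e,\ p)_{e\in[E]}$. If it does not, there are $z_e\in\mathbb R^m$ and $\pi_e\in\mathbb R$ such that every admissible pair satisfies
$$\sum_{e\in G}\big(\langle z_e,c\rangle+\pi_e\big)<p\sum_{e=1}^E\big(\gamma\langle z_e,\hat u_e\rangle+\pi_e\big).\tag{6}$$

By rotation invariance and averaging, there are unit vectors $c_1,\dots,c_N$ with
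$$\sum_e\max_i\langle z_e,c_i\rangle\ge\gamma\sum_e|z_e|.$$
Partition the experts into $N$ cells according to the maximizing index. Cut each cell greedily into pieces of mass at most $b$. Every piece except the last in its cell has mass at least $(1-\delta)b$, so there are at most $1/p$ pieces.

Choose each piece, together with the vector $c_i$ of its cell, with probability $p$. Choose the empty set with the remaining probability. The left side of Eq. (6) then has expectation at least $p\sum_e(\gamma|z_e|+\pi_e)$. This is at least the right side, a contradiction. ∎

### B.5 Repairing the principal components

From now on $m$ is large, and
$$\ell=\ln m,\qquad\delta=1/\ell,\qquad b=\ell^6/m,\qquad H=\{e:|v_e|^2>\delta b\}.$$
Then $|H|\le m^2/\ell^5=o(k^\star)$.

**Lemma B.4 (Repair).** *There are $\kappa=(1+o(1))k^\star$ and $k_0=O(m^2/\ell^2)$, depending only on $m$, with the following property. If $R\succeq0$ vanishes on the rows in $H$, then some convex merge $U$ with $k_0$ groups satisfies*
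$$\operatorname{tr}(R/U)\le y(R)+(1-a)^2x(R)+a^2\kappa\,t(R)\qquad\text{for all }a\in[0,1].$$

*Proof.* Write $x,y,t$ for $x(R),y(R),t(R)$. Every $o(1)$ below depends only on $m$. We proceed in five steps.

**Step 1: Parameters.** Let $V'$ be $V$ with the rows in $H$ set to zero. Apply Lemma B.3 to the rows $u_e$ of $V'$, with $N=\lceil m^2/\ell^7\rceil$. Then $p=(1+o(1))b/m$.

Represent the $c_i$ as normalized Gaussian vectors. With probability $1-o(1)$, all $N$ norms are at most $(1+o(1))\sqrt m$ and the largest first coordinate is at least $(1-o(1))\sqrt{2\ln N}$. The maximum defining $\gamma$ is at least $-1$, and it is negative with probability $2^{-N}$. Hence
$$\gamma^2\ge(1-o(1))\,4\ell/m .$$

Define $\sigma(e)=\mathbf 1\{e\in G\}\,|u_e|/\sqrt b$ and $\alpha=p\gamma/\sqrt b$. Then
$$\sigma\ge0,\qquad|\sigma|\le1,\qquad\mathbb E[\sigma c^\top]=\alpha V',\qquad\mathbb E\sum_eR_{ee}\sigma(e)^2=\frac{pm}{b}\,t\le t.\tag{7}$$
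Put $J=\lceil\ell^4/p\rceil=O(m^2/\ell^2)$ and $\rho=Jp\ge\ell^4$. Then
$$\alpha J=\frac{\rho\gamma}{\sqrt b}\ge\ell^{3/2},\qquad\alpha^2J=\frac{\rho\,p\,\gamma^2}{b}\ge(1-o(1))\frac{\rho}{k^\star}.\tag{8}$$

**Step 2: A coarse repair.** Process the $m$ columns of $V$, each with share $\delta/m$, and call the result $Q_0$. Since $Q_0\preceq R$, and by Eq. (5) with $W=VV^\top$,
$$\zeta_0:=\operatorname{tr}Q_0-y\le\min\{x,\ m^2\ell\,t\}.\tag{9}$$

**Step 3: Shares for the random groups.** Next, process $J$ independent copies $\sigma_1,\dots,\sigma_J$ of $\sigma$, with groups $G_1,\dots,G_J$. Call the resulting matrices $Q_1,\dots,Q_J$.

Let $B=\lceil(1+\delta)\rho\rceil$. An expert in $G_j$ receives share $(1-2\delta)/B$ if it belongs to fewer than $B$ of $G_1,\dots,G_{j-1}$. Otherwise it receives share $\delta/J$. Including Step 2, its shares sum to at most $\delta+(1-2\delta)+\delta=1$.

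The share that expert $e$ would receive at time $j$ is independent of $\sigma_j$. Its number of earlier appearances is binomial with mean at most $\rho$. By the Chernoff bound, the reciprocal of that share has expectation at most
$$\bar\rho:=\frac B{1-2\delta}+\frac J\delta\exp(-\delta^2\rho/3)=(1+o(1))\rho ,$$
because $\delta^2\rho\ge\ell^2$. Together with Eq. (7), this gives $\mathbb E\nu_j\le\bar\rho\,t$.

**Step 4: Expected progress.** Put $\zeta_j=\mathbb E\operatorname{tr}Q_j-y$, a nonincreasing sequence. Since $0\preceq Q_{j-1}\preceq R$, we have $Q_{j-1}V'=Q_{j-1}V$ and $y(Q_{j-1})\le y$. Let $c$ be the unit vector drawn with $\sigma_j$. Conditionally on the past, Eq. (7) gives
$$\mathbb E|Q_{j-1}\sigma_j|\ge\mathbb E\langle Q_{j-1}\sigma_j,Vc\rangle=\alpha\,x(Q_{j-1})\ge\alpha(\operatorname{tr}Q_{j-1}-y).$$

Let $A=|Q_{j-1}\sigma_j|$. Since $|\sigma_j|\le1$, we have $\sigma_j^\top Q_{j-1}\sigma_j\le A$. Update (4) therefore lowers the trace by at least $A^2/(A+\nu_j)$. By Cauchy–Schwarz, this has expectation at least $(\mathbb EA)^2/(\mathbb EA+\mathbb E\nu_j)$. Thus, whenever $\zeta_{j-1}>0$,
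$$\zeta_{j-1}-\zeta_j\ge\frac{\alpha^2\zeta_{j-1}^2}{\alpha\zeta_{j-1}+\bar\rho\,t}.\tag{10}$$

**Step 5: Solving the recursion.** Suppose that $\zeta_J>0$. Then $x,t>0$ by Eq. (9). We claim that
$$\zeta_J\le\Big(\frac1x+\frac1{\kappa t}\Big)^{-1}\tag{11}$$
for some $\kappa=(1+o(1))k^\star$ with $\kappa\ge k^\star$.

If $\zeta_J\le\zeta_0/m^3$, Eq. (9) gives $\zeta_J\le\frac12\min\{x,k^\star t\}$, which implies Eq. (11). Otherwise $\ln(\zeta_0/\zeta_J)\le3\ell$. Rearranging Eq. (10) gives
$$1\le\frac{\zeta_{j-1}-\zeta_j}{\alpha\zeta_{j-1}}+\frac{\bar\rho\,t\,(\zeta_{j-1}-\zeta_j)}{\alpha^2\zeta_{j-1}^2}\le\frac1\alpha\ln\frac{\zeta_{j-1}}{\zeta_j}+\frac{\bar\rho\,t}{\alpha^2}\Big(\frac1{\zeta_j}-\frac1{\zeta_{j-1}}\Big).$$
Sum over $j$ and use Eq. (8):
$$\frac1{\zeta_J}-\frac1{\zeta_0}\ge\frac{\alpha^2J}{\bar\rho\,t}\Big(1-\frac{3\ell}{\alpha J}\Big)\ge\frac{1-o(1)}{k^\star t}.$$
Since $\zeta_0\le x$, Eq. (11) follows.

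The right side of Eq. (11) equals $\min_a\{(1-a)^2x+a^2\kappa t\}$. This minimum also bounds $\zeta_J$ when $\zeta_J\le0$. Fix an outcome with $\operatorname{tr}Q_J\le y+\zeta_J$, and apply Lemma B.2 to all $m+J$ processed vectors. Only the first $m$ can have negative entries. Splitting those by sign gives a convex merge with $k_0=2m+J$ groups. ∎

### B.6 Reaching the threshold (Proof of Theorem 3.1(a))

Let $n=2m+\lceil\kappa\rceil$. If $\operatorname{rank}\mathcal K\le n$, keep a spanning set of experts. Otherwise, take $S$ from Lemma B.1 and put $R=\mathcal K/\mathbb R^{S\cup H}$. Since $R\preceq\mathcal K/\mathbb R^S$, Lemma B.1 gives
$$y(R)+\kappa\,t(R)\le\tau_m .$$

Let $U$ be the merge from Lemma B.4 and take $a=1$. The convex merge $U+\mathbb R^{S\cup H}$ has loss $\operatorname{tr}(R/U)\le\tau_m$. It has at most $n+|H|+k_0=(1+o(1))k^\star$ groups, of which at most $k_0$ are not singletons. Proposition 3.3 covers the finitely many small values of $m$. ∎

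## Appendix C. Proofs below the threshold

### C.1 Lower bound (Proof of Theorem 3.2, first inequality, and Theorem 3.1(b))

**Step 1: A two-level kernel.** Take $V\in\mathbb R^{E\times m}$ with orthonormal columns, and let $\mathcal K=P+mVV^\top$. Then $\tau_m=E-m$ and $\mathcal K^{-1}=\mathbf I-\beta VV^\top$, where $\beta=1-1/m$.

Let $U$ be any subspace of dimension $k'\le k<E$, with orthogonal projector $\Pi_U$. Put $M=V^\top\Pi_UV$, and let the columns of $Y$ be an orthonormal basis of $U^\perp$. Minimizing $z^\top\mathcal Kz$ subject to $Y^\top z=Y^\top w$ shows that
$$\mathcal K/U=Y(Y^\top\mathcal K^{-1}Y)^{-1}Y^\top .$$
The matrices $Y^\top VV^\top Y$ and $V^\top YY^\top V=\mathbf I-M$ have the same nonzero eigenvalues. Hence
$$\operatorname{tr}(\mathcal K/U)=E-k'-m+\operatorname{tr}\big((m^{-1}\mathbf I+\beta M)^{-1}\big).$$
Since $\operatorname{tr}M=\|\Pi_UV\|_F^2$, Cauchy–Schwarz gives
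$$\operatorname{tr}(\mathcal K/U)-\tau_m\ge\frac{m^2}{1+\|\Pi_UV\|_F^2}-k.\tag{12}$$

**Step 2: An eigenspace far from every merge.** We use two standard Gaussian facts (see Davidson and Szarek, 2001).

- A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It exceeds its mean by $r$ with probability at most $\exp(-r^2/2)$.
- An $n\times m$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt m$. For $n\ge m$, its expected smallest singular value is at least $\sqrt n-\sqrt m$.

Let $Z$ be an $E\times m$ standard Gaussian matrix. Fix an assignment of its rows to $k$ groups, with submatrices $Z_g$ having $n_g$ rows. The function $F=(\sum_g\|Z_g\|_{\rm op}^2)^{1/2}$ is 1-Lipschitz, and
$$\mathbb EF\le\Big(\sum_g(\sqrt{n_g}+\sqrt m)^2+k\Big)^{1/2}\le\sqrt E+\sqrt{km}+\sqrt k .$$
There are $k^E$ assignments. With probability at least $1-2\exp(-2)>0$, we therefore have both
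$$\max_{\text{assignments}}F\le\sqrt E+\sqrt{km}+\sqrt k+\sqrt{2E\ln k}+2\qquad\text{and}\qquad s_{\min}(Z)\ge\sqrt E-\sqrt m-2 .$$

Fix such a $Z$ and set $V=Z(Z^\top Z)^{-1/2}$. A signed merge $U$ has an orthonormal basis of disjointly supported vectors $u_g$. Assign unused experts to any group. Then
$$\|\Pi_UZ\|_F^2=\sum_g|Z^\top u_g|^2\le F^2,\qquad\text{so}\qquad\|\Pi_UV\|_F\le F/s_{\min}(Z).$$

**Step 3: Choosing the pool size.** Fix $s>0$ and let $E=\lceil km/(4s^2\ln m)\rceil$. Both $E/k$ and $E/m$ tend to infinity, and $\ln k\le2\ln m$ for large $m$. Step 2 gives, for every signed merge,
$$\|\Pi_UV\|_F\le(1+s+o(1))\sqrt{4\ln m}.$$
By Eq. (12), $\mathcal L-\tau_m\ge k^\star\big((1+s)^{-2}-\theta-o(1)\big)$. Also $\tau_m=(1+o(1))\,kk^\star/(s^2m)$. Hence
$$\varepsilon_{\rm signed}(m,k)\ge\frac mk\Big(\frac{s^2}{(1+s)^2}-\theta s^2-o(1)\Big).$$

For $\theta>0$, the choice $s=\theta^{-1/3}-1$ gives the constant $(1-\theta^{1/3})^3$. For $\theta=0$, let $s\to\infty$ after $m\to\infty$. Taking $k=\lfloor\theta k^\star\rfloor$ proves Theorem 3.1(b). ∎

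### C.2 Upper bound (Proof of Theorem 3.2, last inequality)

For $\theta=0$, use Eq. (2). Assume $0<\theta<1$, and keep $\delta,b,H,\kappa,k_0$ from Appendix B.5.

**Step 1: Selecting experts.** Let $n_0=\lceil\delta k\rceil$, so that $n_0/m\to\infty$. Keep the experts in $H$ together with $n_0$ experts supplied by Eq. (2). The residual $R_0$ has trace at most $\tau'=(1+o(1))\tau_m$.

Draw $n=k-n_0-|H|-k_0=(1-o(1))k$ further experts independently, choosing $e$ with probability $|v_e|^2/m$. Let $R_j$ be the residual after $j$ draws.

Suppose that draw $j$ is $e$, and write $R=R_{j-1}$ and $r=R1_e$. If $R_{ee}=0$, nothing changes. Otherwise $x$ and $y$ decrease by
$$\Delta x=|V^\top r|^2/R_{ee},\qquad\Delta y=|Pr|^2/R_{ee}.$$

**Step 2: Error in the principal components.** We have $\sum_e\langle v_e,V^\top R1_e\rangle=x(R)$. Conditionally on $R$, Cauchy–Schwarz gives
$$\mathbb E\,\Delta x=\frac1m\sum_{e:\,R_{ee}>0}\frac{|v_e|^2\,|V^\top R1_e|^2}{R_{ee}}\ge\frac{x(R)^2}{m\tau'} .$$
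By Jensen's inequality, $1/\mathbb E\,x(R_j)$ grows by at least $1/(m\tau')$ at each draw. Thus
$$\mathbb E\,x(R_j)\le m\tau'/j.\tag{13}$$

**Step 3: Gain outside the principal components.** Suppose $R_{ee}>0$. Then $e\notin H$, so $|v_e|^2\le\delta b$. From $R_{ee}=1_e^\top Pr+\langle v_e,V^\top r\rangle$ we obtain $\sqrt{R_{ee}}\le\sqrt{\Delta y}+|v_e|\sqrt{\Delta x}$. Squaring gives
$$R_{ee}\le(1+\delta)\Delta y+(1+1/\delta)|v_e|^2\Delta x\le(1+\delta)\Delta y+2b\,\Delta x .$$
This bound is trivial when $R_{ee}=0$.

The left side has expectation $\mathbb E\,t(R_{j-1})\ge\mathbb E\,t(R_n)$. Sum over $n_0<j\le n$, using $y(R_{n_0})\le\tau_m$ and Eq. (13):
$$(n-n_0)\,\mathbb E\,t(R_n)\le(1+\delta)\big(\tau_m-\mathbb E\,y(R_n)\big)+2b\,m\tau'/n_0 .$$
Since $b/\delta\to0$, this yields
$$\mathbb E\,y(R_n)+\frac{n-n_0}{1+\delta}\,\mathbb E\,t(R_n)\le\tau_m+o(m\tau_m/k).\tag{14}$$

**Step 4: Merging.** Apply Lemma B.4 to $R_n$ with
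$$a^2=\frac{n-n_0}{(1+\delta)\kappa}\to\theta .$$
Together with the selected experts, this gives a convex merge with at most $k$ groups. By Eqs. (13) and (14), its expected loss is at most
$$\tau_m+(1-a)^2\frac{m\tau'}n+o\Big(\frac{m\tau_m}k\Big)=\tau_m\Big(1+\big((1-\sqrt\theta)^2+o(1)\big)\frac mk\Big).$$
Some outcome is no worse than this mean, and none of the $o(1)$ terms depends on the pool. ∎

## Appendix D. Overlapping groups (Proof of Theorem 3.4)

**Upper bound.** In Lemma B.2, replace each $\hat\sigma_j$ by its average over $q$ independent roundings. Each expert then lies in at most $q$ supports, and the variance of each row of $\hat W$ is divided by $q$. The lemma therefore holds with $\nu_j/q$ in place of $\nu_j$.

In Lemma B.4, $t$ enters only through the $\nu_j$, so its conclusion holds with $t(R)/q$. Repeat Appendix B.6 with $n=2m+\lceil\kappa/q\rceil$.

**Lower bound.** Let $k=\lfloor\theta k^\star/q\rfloor$, and let $Z$ be an $E\times m$ standard Gaussian matrix with rows $z_e$. A merge $U$ is now the column span of a matrix $D\in\mathbb R^{E\times k}$ with at most $q$ nonzero entries per row.

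Write $\Pi_UZ=DC$. Each row of $DC$ lies in the span of at most $q$ rows of $C$. All rows thus lie in a union of $q$-dimensional subspaces $L_1,\dots,L_{k^q}$ of $\mathbb R^m$. Since $\|\Pi_UZ\|_F^2=\langle Z,DC\rangle$, Cauchy–Schwarz gives
$$\|\Pi_UZ\|_F^2\le\sum_e\max_i|\Pi_{L_i}z_e|^2 .$$

For a fixed list of subspaces, each $|\Pi_{L_i}z|$ is 1-Lipschitz with mean at most $\sqrt q$. The Gaussian tail bound and a union bound give
$$\mathbb E\max_i|\Pi_{L_i}z|^2\le(1+o(1))\,2q\ln k\le(1+o(1))\,4q\ln m,$$
uniformly over lists.

Now fix $m$ and $k$, and let $E\to\infty$. The lists form a compact set. The summand is continuous in the list and bounded by $|z_e|^2$, so the uniform law of large numbers applies. Also $Z^\top Z/E\to\mathbf I$. For some $E$ and $Z$, the matrix $V=Z(Z^\top Z)^{-1/2}$ therefore satisfies
$$\|\Pi_UV\|_F^2\le(1+o(1))\,4q\ln m$$
for all these merges at once. Equation (12) then gives $\mathcal L-\tau_m\ge(1-\theta-o(1))\,k^\star/q$, which is positive for large $m$. ∎
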